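# A Generalized Prony Method for Noncommuting Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Prony method of Peter and Plonka recovers a sum of $M$ eigenfunctions of one linear operator from $2M$ values. We extend it to $d$ operators that need not commute, and to signals in an unknown common invariant subspace of dimension at most $M$. We assume exact data and a sampling functional that annihilates no nonzero finite-dimensional invariant subspace. For $d\ge2$ we also assume that the eigenvalues of the operators and of their sum lie in a known strip, as they do for symmetric operators and for operators with a known norm bound. The signal can then be reconstructed deterministically from
$$2M+(d-1)M(2M-1)$$
explicit, predetermined values. For $d=1$ this is the original method. For every $d$, the count is less than twice the minimum possible in this generality. For injective operators we prove a second uniqueness theorem, without the strip condition: with high probability, the values of $\mathcal O(dM^2\log(2dM))$ random operator products determine all such signals. For $d\ge2$ this is optimal up to the logarithm.

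**Key words:** Prony method, noncommuting operators, sparse expansions, invariant subspaces, Fuchsian systems, sampling complexity.

**Mathematics Subject Classification:** 65D15, 47A15, 15A29, 93B15, 34M03

## 1 Introduction

A signal with known structure can often be identified from about as many measurements as it has parameters. The standard example is an exponential sum
$$s(k)=\sum_{j=1}^M c_j\lambda_j^k. \tag{1.1}$$
Prony's method forms a Hankel system from $s(0),\dots,s(2M-1)$, whose solution gives a polynomial with the zeros $\lambda_j$. Peter and Plonka [16, Theorem 2.1] turned this into a statement about an arbitrary linear operator $\mathcal A$. Suppose that the admissible eigenfunctions have distinct eigenvalues and that a functional $F$ vanishes on none of them. Then a sum $f$ of $M$ of them can be recovered from $F(\mathcal A^kf)$, $k=0,\dots,2M-1$.

Later work allows more flexible sampling functionals [21] and treats Banach modules [11]. Multivariate exponential sums, which correspond to several commuting operators, are studied in [4, 5, 12, 18].

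Operators $\mathcal A_1,\dots,\mathcal A_d$ that do not commute usually have no common eigenfunctions. Their place is taken by irreducible invariant subspaces, and (1.1) becomes
$$s(i_1\cdots i_r)=\sum_{j\in J}\varphi_j\,B_{j,i_1}\cdots B_{j,i_r}\,v_j,\qquad i_1,\dots,i_r\in\{1,\dots,d\}. \tag{1.2}$$
Here the rows $\varphi_j$, the columns $v_j$ and the $n_j\times n_j$ matrices $B_{j,i}$ are unknown, and $\sum_j n_j\le M$. Such functions occur as matrix coefficients of group representations, as outputs of switched linear systems, and as weighted automata.

Classical realization theory recovers (1.2) from its values on all words of length less than $2M$, see [6] and [20, Section 2]. For $d\ge2$ these are exponentially many. The algorithm of [2] is polynomial, but it is adaptive and uses equivalence queries. Forbes and Shpilka [7] obtained explicit identity tests of quasipolynomial size for noncommutative branching programs.

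Recently, tests of polynomial size were found by means of differential equations [15, 3]. Lu [14, Corollary 1.3] reconstructs acyclic noncommutative branching programs deterministically from polynomially many fixed matrix queries, and [10] treats read-once programs nonadaptively. Acyclic programs correspond to nilpotent matrices. After truncation of the word length, these results give a polynomial number of measurements also for (1.2).

Our aim is a count that stays close to the number of parameters, as Prony's does. Throughout, $F$ is assumed to annihilate no nonzero finite-dimensional invariant subspace. We prove the following.

* If $d=1$, or if the eigenvalues satisfy the strip condition (A2) below, then $2M+(d-1)M(2M-1)$ explicit values suffice for a deterministic reconstruction (Theorem 2.1). The case $d=1$ gives [16, Theorem 2.1].
* Every method for this problem needs at least $2M+(d-1)M^2$ values in the worst case. For deciding whether a signal is zero, our measurements are exactly optimal in number (Theorem 3.1).
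* For injective operators, $\mathcal O(dM^2\log(2dM))$ values of plain products $F(\mathcal A_{i_1}\cdots\mathcal A_{i_r}f)$ determine $f$ without the strip condition (Theorem 4.1). The products are drawn at random, once for all signals.

For $d=2$ and $M=10$, for instance, we use $210$ values. The lower bound is $120$, and there are $1\,048\,575$ words of length less than $2M$. To our knowledge, no explicit reconstruction from $\mathcal O(dM^2)$ predetermined scalar values was known, even for nilpotent operators. We work in exact arithmetic and make no claim about numerical stability.

Several of our tools come from elsewhere. Encoding noncommuting variables in a differential system with simple poles, and counting the degrees of successive derivatives, is the method of [15], which builds on a multiplicity estimate of Moura. Hankel matrices twisted by a derivation are classical for time-varying systems [19]. The Fuchs relation and shearing transformations belong to the theory of Fuchsian systems [1]. We combine these ideas so that $2M$ scalar polynomials generate the entire Hankel matrix, and so that all $d$ operators can be extracted from a single Prony relation. The sources for Section 4 are named there.

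Section 2 contains the reconstruction method and Section 3 the lower bounds. Sampling by operator products is treated in Section 4.

## 2 Prony's method for noncommuting operators

Let $V$ be a complex vector space, let $\mathcal A_1,\dots,\mathcal A_d:V\to V$ be linear, and let $F:V\to\mathbb C$ be a linear functional. Put $\mathcal A_0:=\mathcal A_1+\dots+\mathcal A_d$. For a word $w=i_1\cdots i_r$ over $\{1,\dots,d\}$ write $\mathcal A_w:=\mathcal A_{i_1}\cdots\mathcal A_{i_r}$, where the empty word gives the identity. "Invariant" means invariant under all $\mathcal A_i$. The smallest invariant subspace containing $f$ is
$$U(f):=\operatorname{span}\{\mathcal A_wf: w\text{ a word}\},$$
and we call $\dim U(f)$ the *order* of $f$. The condition $Fv_j\ne0$ of [16] takes the following form.

**(A1)** $F$ does not vanish identically on any nonzero finite-dimensional invariant subspace.

Thus an element $g$ of finite order with $F(\mathcal A_wg)=0$ for all $w$ is zero.

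Fix $M\ge1$ and a scaling parameter $h\in\mathbb C\setminus\{0\}$. We call $f$ *admissible* if its order is at most $M$ and, when $d\ge2$, the following holds.

**(A2)** Every eigenvalue $\lambda$ of $\mathcal A_0,\mathcal A_1,\dots,\mathcal A_d$ on $U(f)$ satisfies $|\operatorname{Re}(h\lambda)|<\dfrac1{(d+1)M}$.

This resembles the usual relation between frequencies and step size in exponential sampling. If $\|\mathcal A_i\|\le R$ for $i=1,\dots,d$, then (A2) holds for $0<h<1/(d(d+1)MR)$. If the $\mathcal A_i$ are symmetric with respect to an inner product, bounded or not, it holds for $h=\mathrm i$.

Choose distinct numbers $t_1,\dots,t_d\in\mathbb C$, and put
$$q(t):=\prod_{i=1}^d(t-t_i),\qquad q_i(t):=\frac{q(t)}{t-t_i}.$$
On polynomials $g(t)$ with coefficients in $V$ we define
$$\mathcal Dg:=q\,g'+h\sum_{i=1}^d q_i\,\mathcal A_ig.$$
Regarding $f$ as a constant polynomial, we take as data the coefficients of
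$$y_k(t):=F(\mathcal D^kf),\qquad k=0,\dots,2M-1. \tag{2.1}$$
Each coefficient has the form $F(Qf)$, where $Q$ is a fixed noncommutative polynomial in the $\mathcal A_i$ of degree less than $2M$. Since $\deg y_k\le k(d-1)$, the number of values is
$$\sum_{k=0}^{2M-1}\big(k(d-1)+1\big)=2M+(d-1)M(2M-1).$$
For $d=1$ and $h=1$ we have $y_k=F(\mathcal A_1^kf)$.

**Theorem 2.1** *Assume* (A1). *Every admissible $f$ is uniquely determined, among the admissible elements, by the $2M+(d-1)M(2M-1)$ coefficients of the polynomials* (2.1).

*From these values one can compute the order $m$ of $f$, together with matrices $\tilde A_1,\dots,\tilde A_d$, a row $\psi$ and a column $\xi$ that represent $\mathcal A_i|_{U(f)}$, $F|_{U(f)}$ and $f$ in a common basis of $U(f)$. The computation is deterministic. It uses a number of arithmetic operations, comparisons and univariate root computations that is polynomial in $d$ and $M$.*

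We need two lemmas. The first replaces the invertibility of the Vandermonde matrix.

**Lemma 2.2** *Let $B_1,\dots,B_d\in\mathbb C^{m\times m}$ and $B_0:=B_1+\dots+B_d$. If $d\ge2$, assume that all eigenvalues $\mu$ of $B_0,\dots,B_d$ satisfy $|\operatorname{Re}\mu|<1/((d+1)m)$. Put $Dx:=qx'+\sum_{i=1}^d q_iB_ix$. If $v\in\mathbb C^m$ and the vectors $B_wv$ span $\mathbb C^m$, then $v,Dv,\dots,D^{m-1}v$ are linearly independent over $\mathbb C(t)$.*

**Proof.** For $d=1$ we have $D^kv=B_1^kv$, and the assertion is clear. Let $d\ge2$.

1. Let $r\ge1$ be maximal such that $v,\dots,D^{r-1}v$ are independent, and let $W$ be their span over $\mathbb C(t)$. Since $D(gx)=qg'x+gDx$ for scalar $g$, we have $DW\subset W$.

Multiply $v\wedge\dots\wedge D^{r-1}v$ by a rational function to obtain a vector $\omega$ whose coordinates are polynomials without a common zero. Let $B_i^{[r]}$ denote the action of $B_i$ on $\bigwedge^r\mathbb C^m$ by the Leibniz rule. Its eigenvalues are sums of $r$ eigenvalues of $B_i$, so their real parts have modulus less than $1/(d+1)$. The inclusion $DW\subset W$ gives
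$$q\omega'+\sum_{i=1}^d q_iB_i^{[r]}\omega=\sigma\omega \tag{2.2}$$
with $\sigma\in\mathbb C(t)$. As the coordinates of $\omega$ have no common zero, $\sigma$ is a polynomial. Comparing degrees gives $\deg\sigma\le d-1$. Hence $\sigma=\sum_{i=1}^d\mu_iq_i$ with constants $\mu_i$.

2. At $t=t_i$, equation (2.2) reads $B_i^{[r]}\omega(t_i)=\mu_i\omega(t_i)$. Thus $\mu_i$ is an eigenvalue of $B_i^{[r]}$. Let $n:=\deg\omega$. The coefficient of $t^{n+d-1}$ in (2.2) shows that $\mu_0:=\mu_1+\dots+\mu_d-n$ is an eigenvalue of $B_0^{[r]}$. Therefore
$$n=\operatorname{Re}(\mu_1+\dots+\mu_d-\mu_0)<1,$$
and $\omega$ is constant.

3. Now $W=\{x:x\wedge\omega=0\}$ is defined by constant equations. So $W_0:=W\cap\mathbb C^m$ has dimension $r$, and it contains $v$. For $x\in W_0$ we have $\sum_i q_i(B_ix)\wedge\omega=0$, and setting $t=t_i$ gives $B_ix\in W_0$. Hence $W_0=\mathbb C^m$ and $r=m$. ∎

The second lemma finds a kernel vector of an unknown matrix from its differential equation.

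**Lemma 2.3** *Let the $m\times m$ matrix $Z(z)$ be holomorphic at $0$, with $\det Z\not\equiv0$ and $\det Z(0)=0$. Suppose that*
$$Z'+GZ=ZE,$$
*where $G(z)-R/z$ is holomorphic at $0$ and all eigenvalues $\mu$ of the constant matrix $R$ satisfy $|\operatorname{Re}\mu|<1/(2m)$. Then $E=z^{-\nu}(E_0+\mathcal O(z))$ with $\nu\ge1$ and $E_0\ne0$.*

*If $\nu\ge2$, let $c$ be a nonzero column of $E_0$. If $\nu=1$, let $c$ be an eigenvector of $E_0$ for an eigenvalue of largest real part. Then $Z(0)c=0$.*

**Proof.** We have
$$\operatorname{tr}E=\frac{(\det Z)'}{\det Z}+\operatorname{tr}G. \tag{2.3}$$
Since $|\operatorname{Re}\operatorname{tr}R|<1/2$, the residue of $\operatorname{tr}E$ at $0$ has real part greater than $1/2$. In particular, $E$ has a pole.

Multiply the differential equation by $z^\nu$ and let $z\to0$. For $\nu\ge2$ this gives $Z(0)E_0=0$. For $\nu=1$ it gives $RZ(0)=Z(0)E_0$. In that case $\operatorname{Re}\operatorname{tr}E_0>1/2$, so the chosen eigenvalue $\mu$ has real part greater than $1/(2m)$ and is not an eigenvalue of $R$. Now $RZ(0)c=\mu Z(0)c$ implies $Z(0)c=0$. ∎

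**Proof of Theorem 2.1.** If $f=0$, all data vanish and step 1 below returns $m=0$. Let $f\ne0$. In some basis of $U(f)$, let $B_i$, $\varphi$ and $v$ represent $h\mathcal A_i$, $F$ and $f$. With $D$ as in Lemma 2.2 we have $y_k=\varphi D^kv$.

1. *The Hankel system.* For rows $u$ put $D^*u:=qu'-u\sum_iq_iB_i$. Then
$$q\,(ux)'=(D^*u)x+u(Dx).$$
Hence the polynomials $H_{\ell,k}:=((D^*)^\ell\varphi)(D^kv)$ satisfy
$$H_{0,k}=y_k,\qquad H_{\ell+1,k}=qH_{\ell,k}'-H_{\ell,k+1}. \tag{2.4}$$
The data therefore determine $H_{\ell,k}$ for $\ell+k\le2M-1$.

By Lemma 2.2, the matrix $X:=(v,Dv,\dots,D^{m-1}v)$ is invertible over $\mathbb C(t)$. By (A1), the rows $\varphi B_w$ span the space of all rows. So the lemma also applies to $\varphi^T$ and the matrices $-B_i^T$, and shows that $\varphi,\dots,(D^*)^{m-1}\varphi$ are independent. It follows that $(H_{\ell,k})_{\ell,k=0}^{M-1}$ has rank $m$ and that its leading $m\times m$ block is invertible. The system
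$$\sum_{k=0}^{m-1}p_kH_{\ell,k}=-H_{\ell,m},\qquad \ell=0,\dots,m-1, \tag{2.5}$$
thus has a unique solution in $\mathbb C(t)^m$. This solution satisfies the Prony relation
$$D^mv+\sum_{k=0}^{m-1}p_kD^kv=0.$$

Let $C$ be the companion matrix with ones below the diagonal and last column $-(p_0,\dots,p_{m-1})^T$. Then $DX=XC$. With $E:=C/q$ this becomes
$$X'+GX=XE,\qquad G(t):=\sum_{i=1}^d\frac{B_i}{t-t_i}. \tag{2.6}$$

2. *Changes of basis.* We shall modify $X$ until it is constant. At every stage, $X$ is an unknown polynomial matrix with $\det X\not\equiv0$, and we know

* the matrix $E$ in (2.6),
* the row $\psi=\varphi X$ and the column $\xi=X^{-1}v$,
* integers $k_j\ge\deg x_j$ for the columns $x_1,\dots,x_m$ of $X$.

Initially $\psi=(y_0,\dots,y_{m-1})$, $\xi=e_1$ and $k_j=(j-1)(d-1)$. If $X$ is replaced by $XT$ for a known invertible rational matrix $T$, the new quantities are
$$E\leftarrow T^{-1}(ET+T'),\qquad \psi\leftarrow\psi T,\qquad \xi\leftarrow T^{-1}\xi. \tag{2.7}$$

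3. *Lowering the degrees.* Suppose that $\kappa:=\sum_jk_j>0$. This happens only for $d\ge2$, so (A2) is available. We show how to decrease $\kappa$ by one.

The residue of $G$ at a point of $\mathbb C$ is either $0$ or one of the $B_i$. By (2.3), applied to $X$, the zeros of $\det X$ are exactly the points where $\operatorname{tr}E$ has a residue of real part greater than $1/2$. We can therefore compute them.

*Case (a): $\det X(\tau)=0$ for some $\tau$.* Lemma 2.3 with $Z(z)=X(\tau+z)$ provides a known vector $c\ne0$ with $X(\tau)c=0$. Among the indices with $c_j\ne0$, choose $j$ with $k_j$ maximal. Replace $x_j$ by
$$\frac1{t-\tau}\sum_\ell c_\ell x_\ell(t). \tag{2.8}$$
This is a polynomial of degree at most $k_j-1$.

*Case (b): $\det X$ is constant.* Put $S(z):=\operatorname{diag}(z^{k_1},\dots,z^{k_m})$ and $Z(z):=X(1/z)S(z)$. Then $Z$ is a polynomial matrix, and $\det Z$ is a nonzero constant multiple of $z^\kappa$. From (2.6) we obtain
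$$Z'-z^{-2}G(1/z)\,Z=Z\big(S^{-1}S'-z^{-2}S^{-1}E(1/z)S\big).$$
The matrix in parentheses is known, and $-z^{-2}G(1/z)+B_0/z$ is holomorphic at $0$. Lemma 2.3 provides a known vector $c\ne0$ with $Z(0)c=0$. Choose $j$ as in case (a), and replace $x_j$ by
$$\sum_{\ell:\,c_\ell\ne0}c_\ell\,t^{k_j-k_\ell}x_\ell(t). \tag{2.9}$$
This is a polynomial of degree at most $k_j$, and its coefficient of $t^{k_j}$ is $Z(0)c=0$.

In both cases the replacement has the form $X\leftarrow XT$ with $T$ known, and $T$ is invertible because $c_j\ne0$. We apply (2.7) and decrease $k_j$ by one.

4. *Conclusion.* The columns of $X$ are never zero, so all $k_j$ stay nonnegative. After $(d-1)m(m-1)/2$ steps they all vanish, and $X$ is a constant invertible matrix. Then $E=X^{-1}GX$, so
$$\tilde A_i:=h^{-1}\operatorname{Res}_{t=t_i}E=h^{-1}X^{-1}B_iX,$$
together with $\psi$ and $\xi$, is the required representation. In particular,
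$$F(\mathcal A_wf)=\psi\tilde A_w\xi\qquad\text{for all }w.$$
All choices made above depend only on the data. If an admissible $g$ has the same data as $f$, then $F(\mathcal A_w(f-g))=0$ for all $w$, and $f=g$ by (A1).

Step 1 is linear algebra with polynomial entries of degree $\mathcal O(dM)$. During step 3 we always have $E=X^{-1}(X'+GX)$ and $\kappa\le dM^2$. By Cramer's rule, the reduced numerators and denominators in $E$, $\psi$ and $\xi$ have degree $\mathcal O(dM^2)$. Each reduction thus needs polynomially many arithmetic operations and comparisons, the poles of $\operatorname{tr}E$, and at most one eigenvalue computation. ∎

The proof yields the following procedure.

**Algorithm 2.4 (Reconstruction of an admissible signal)**

**Input:** $M$, $h$, $t_1,\dots,t_d$ and the polynomials (2.1).

1. Compute $H_{\ell,k}$ from (2.4) and the rank $m$ of $(H_{\ell,k})_{\ell,k=0}^{M-1}$. If $m=0$, return $f=0$. Otherwise solve (2.5).
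2. Set $E=C/q$, $\psi=(y_0,\dots,y_{m-1})$, $\xi=e_1$ and $k_j=(j-1)(d-1)$.
3. Repeat $(d-1)m(m-1)/2$ times: if $\operatorname{tr}E$ has a residue of real part greater than $1/2$ at some $\tau\in\mathbb C$, take $T$ from (2.8), and otherwise from (2.9). Apply (2.7) and decrease $k_j$.

**Output:** $\tilde A_i=h^{-1}\operatorname{Res}_{t=t_i}E$ for $i=1,\dots,d$, and $\psi$, $\xi$.

For $d=1$ we have $H_{\ell,k}=(-1)^\ell y_{\ell+k}$. Then (2.5) is the usual Hankel system and step 3 is empty.

We now specialize to sparse expansions. Let $V_j$, $j\in I$, be finite-dimensional irreducible invariant subspaces with $F|_{V_j}\ne0$. Assume that they are pairwise nonisomorphic, that is, no linear bijection between two of them commutes with all $\mathcal A_i$. As with eigenvalues and eigenfunctions in [16], we regard the correspondence between isomorphism types and the spaces $V_j$ as known.

**Corollary 2.5** *Consider the expansions*
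$$f=\sum_{j\in J}f_j,\qquad 0\ne f_j\in V_j,\qquad \sum_{j\in J}\dim V_j\le M,$$
*that satisfy* (A2) *if $d\ge2$. The set $J$ and all components $f_j$ can be reconstructed from the data* (2.1).

**Proof.** Replace $V$ by the sum of the $V_j$. Since these spaces are irreducible and pairwise nonisomorphic, the sum is direct and each invariant subspace is a sum of some of them. Hence (A1) holds and $U(f)=\bigoplus_{j\in J}V_j$. Apply Theorem 2.1.

By Schur's lemma, the matrices commuting with all $\tilde A_i$ are the linear combinations of the projections onto the irreducible summands. Solving the commutation equations and diagonalizing their solutions simultaneously gives these summands, and hence $J$. The isomorphism $\Phi_j$ from a summand onto $V_j$ is unique up to a factor, which is fixed by requiring $F\Phi_j=\psi$ on that summand. Then $f_j=\Phi_j\xi_j$, where $\xi_j$ is the corresponding component of $\xi$. ∎

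For $d=1$, the $V_j$ are lines spanned by eigenfunctions with distinct eigenvalues, so the corollary gives [16, Theorem 2.1]. Theorem 2.1 itself does not require $U(f)$ to split into irreducible subspaces. Under (A1), it also covers generalized eigenfunctions.

**Example 2.6** Let $V=\mathbb C^2$, $\mathcal A_1=e_1e_2^T$, $\mathcal A_2=e_2e_1^T$, $F=e_1^T$ and $f=e_1$. Take $M=2$, $h=\mathrm i$, $t_1=0$ and $t_2=1$. The data are
$$y_0=1,\qquad y_1=0,\qquad y_2=-q,\qquad y_3=-(3t-2)q.$$
System (2.5) gives $p_0=q$ and $p_1=1-t$, so $\operatorname{tr}E=1/t$. Case (a) applies with $\tau=0$, $c=e_2$ and $T=\operatorname{diag}(1,1/t)$, and transforms
$$E=\begin{pmatrix}0&-1\\ 1/q&1/t\end{pmatrix}\qquad\text{into}\qquad\begin{pmatrix}0&-1/t\\ 1/(t-1)&0\end{pmatrix}.$$
Thus $\tilde A_1=\mathrm i\,e_1e_2^T$ and $\tilde A_2=-\mathrm i\,e_2e_1^T$. These are the original operators in the basis $e_1,\mathrm ie_2$.

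## 3 Lower bounds for the number of values

By a *measurement* we mean a value $F(Qf)$, where $Q$ is any noncommutative polynomial in the $\mathcal A_i$. We prove the lower bounds for the noncommutative analogue of the shift operator. Let $V$ be the space of all complex functions $s$ on words, and put
$$(\mathcal A_is)(w):=s(wi),\qquad Fs:=s(\emptyset). \tag{3.1}$$
Then $F(\mathcal A_ws)=s(w)$, so (A1) holds. The order of $s$ is the rank of the matrix $(s(uw))_{u,w}$.

A triple $(\varphi,(B_i),v)$ of size $m$ defines a function $s(w)=\varphi B_wv$. We call the triple *minimal* if the columns $B_wv$ and the rows $\varphi B_w$ each span a space of dimension $m$. In that case $x\mapsto(w\mapsto\varphi B_wx)$ is an isomorphism from $\mathbb C^m$ onto $U(s)$ that carries $B_i,\varphi,v$ to $\mathcal A_i,F,s$. Hence two minimal triples defining the same function are similar.

**Theorem 3.1** *Consider the operators* (3.1), *with any fixed $h\ne0$.*

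(a) *If $N$ measurements determine every admissible $s$, then $N\ge2M+(d-1)M^2$. This holds even if the measurements are chosen adaptively.*

(b) *The least number of fixed measurements that do not vanish simultaneously on any nonzero admissible $s$ is exactly*
$$M+(d-1)\frac{M(M-1)}2.$$
*It is attained by the coefficients of $y_0,\dots,y_{M-1}$.*

**Proof.** 1. The minimal triples of size $M$ with sufficiently small matrices form a nonempty open set $\Omega\subset\mathbb C^{dM^2+2M}$, and they define admissible functions. Fix a point of $\Omega$ and consider the $N$ measurements made on its function. They are polynomials in the entries of the triple. Their common level set through the fixed point has local dimension at least $dM^2+2M-N$.

Every triple of $\Omega$ in this level set produces the same answers, so it must define the same function. It therefore lies in the similarity orbit of the fixed point, which has dimension at most $M^2$. This proves (a).

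2. Let $s\ne0$ be admissible, of order $m$. In the notation of step 1 of the proof of Theorem 2.1, we have $(y_0,\dots,y_{m-1})=\varphi X$ with $\varphi\ne0$ and $X$ invertible. So these polynomials do not all vanish. This is the upper bound in (b).

3. Let $\mathcal C$ consist of the functions of order at most $M$ that vanish on all words of length at least $M$. The rank condition makes $\mathcal C$ a closed algebraic cone in a finite-dimensional space. Its elements are admissible, since $\mathcal A_0,\dots,\mathcal A_d$ are nilpotent on their invariant subspaces.

Consider the triples of size $M$ in which all $B_i$ are strictly upper triangular, and in which the superdiagonal entries of $B_1$, the first entry of $\varphi$ and the last entry of $v$ are nonzero. They are minimal, define elements of $\mathcal C$, and form a variety of dimension $dM(M-1)/2+2M$. A similarity between two of them preserves the spaces $\ker B_1^k=\operatorname{span}(e_1,\dots,e_k)$, so it is upper triangular. Consequently
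$$\dim\mathcal C\ge d\,\frac{M(M-1)}2+2M-\frac{M(M+1)}2=M+(d-1)\frac{M(M-1)}2.$$
Fewer than $\dim\mathcal C$ linear forms have a common nonzero zero on the closed cone $\mathcal C$. This proves (b). ∎

By (a), the count in Theorem 2.1 is less than twice the minimum. It equals the minimum if $d=1$ or $M=1$. We do not determine the exact minimum for reconstruction in the other cases.

## 4 Sampling by products of the operators

For $d\ge2$, the measurements (2.1) are linear combinations of values $F(\mathcal A_wf)$. We now allow only the individual values, which in (1.2) are point samples.

In general, exponentially many are needed. In the setting (3.1), the indicator function of a word of length $M-1$ has order $M$, and only the sample at that word distinguishes it from zero. So all $d^{M-1}$ such words must be used. We show that this obstruction disappears for injective operators.

Let $\mathbf w_n$ be the concatenation of $n$ independent random symbols. Each symbol is empty with probability $1/2$ and equals each letter with probability $1/(2d)$. Logarithms are natural.

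**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $n:=\lceil4dM^2\log(2M)\rceil$ and $N\ge CdM^2\log(2dM)$, and let $w_1,\dots,w_N$ be independent copies of $\mathbf w_{2n+1}$. With probability at least $1-4\mathrm e^{-N/(192M)}$, the following holds simultaneously for all $V$, all injective $\mathcal A_1,\dots,\mathcal A_d$ and all $F$ satisfying* (A1).

*If $f\ne g$ both have order at most $M$, then $F(\mathcal A_{w_k}f)\ne F(\mathcal A_{w_k}g)$ for more than $N/(64M)$ indices $k$. In particular, the values $F(\mathcal A_{w_k}f)$ determine $f$, even if up to $N/(128M)$ of them are wrong.*

Put $K:=2M$. Let $\mathcal S$ be the set of nonzero functions $s(w)=\varphi B_wv$ with invertible matrices $B_i$ of size at most $K$. Invertibility passes to invariant subspaces and quotients. So each $s\in\mathcal S$ has a minimal triple of some size $m\le K$ with invertible matrices. We fix such a triple in the next two lemmas.

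The first lemma adapts the concavity argument of Lovász and Simonovits [13] from sets to subspaces.

**Lemma 4.2** *For $r\ge n$ and every subspace $W\subset\mathbb C^m$,*
$$\mathbb P(B_{\mathbf w_r}v\notin W)\ge\frac{m-\dim W}{2m}.$$
*The same estimate holds for the rows $\varphi B_{\mathbf w_r}$.*

**Proof.** The cases $m=1$ and $W=\mathbb C^m$ are trivial. For $m\ge2$ put $\nu_r(W):=\mathbb P(B_{\mathbf w_r}v\in W)$ and $\rho:=1-(1-\cos(\pi/m))/d$. We claim that for all $r\ge0$,
$$\nu_r(W)\le\frac km+\frac m2\rho^r\sin\frac{\pi k}m,\qquad k=\dim W. \tag{4.1}$$
This is clear for $k=0$ and $k=m$. For $r=0$ it follows from $\sin(\pi/m)\ge2/m$. If $W$ is proper and invariant, then $v\notin W$ and $B_i^{-1}W=W$ for all $i$, so $\nu_r(W)=0$.

For the remaining $W$ we use induction on $r$. Put $W_i:=B_i^{-1}W$. The spaces $W\cap W_i$ and $W+W_i$ have dimensions $k-j_i$ and $k+j_i$, where $j_i\ge1$ for at least one $i$. Conditioning on the first symbol gives
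$$\begin{aligned}\nu_{r+1}(W)&=\frac1{2d}\sum_{i=1}^d\big(\nu_r(W)+\nu_r(W_i)\big)\\&\le\frac1{2d}\sum_{i=1}^d\big(\nu_r(W\cap W_i)+\nu_r(W+W_i)\big)\\&\le\frac km+\frac m2\rho^r\sin\frac{\pi k}m\cdot\frac1d\sum_{i=1}^d\cos\frac{\pi j_i}m.\end{aligned}$$
The last average is at most $\rho$, which proves (4.1).

We have $\rho\le\exp(-2/(dm^2))$ and $n\ge dm^2\log m$. For $r\ge n$ it follows that $\nu_r(W)\le k/m+1/(2m)$, and this implies the assertion for $k<m$. The statement for rows follows by transposition, since reversing $\mathbf w_r$ preserves its distribution. ∎

Taking $W=\ker\varphi$, we obtain
$$\delta(s):=\mathbb P\big(s(\mathbf w_{2n+1})\ne0\big)\ge\frac1{2K}. \tag{4.2}$$
Functions with small $\delta(s)$ are the hardest to detect. The next lemma shows that they can be described by correspondingly few parameters. A related use of sparse bases for counting matrices of low rank appears in [8].

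**Lemma 4.3** *There are words $a_1,\dots,a_m$ and $b_1,\dots,b_m$ such that $P_0:=(s(b_\ell a_k))_{\ell,k}$ is invertible, and such that $P_0$ and the matrices $P_i:=(s(b_\ell\,i\,a_k))_{\ell,k}$, $i=1,\dots,d$, together have at most $8dm^2\delta(s)$ nonzero entries.*

**Proof.** 1. Let $\gamma\ge0$ be a function on words that takes finitely many values. Successively choose $a_k$ to minimize $\gamma$ subject to
$$B_{a_k}v\notin\operatorname{span}(B_{a_1}v,\dots,B_{a_{k-1}}v).$$
This produces a basis, and $\gamma(a_k)$ is nondecreasing in $k$. Suppose that exactly $k$ of the chosen words have $\gamma\le\tau$. Then every word $w$ with $\gamma(w)\le\tau$ has $B_wv$ in the span of the first $k$ basis vectors. Lemma 4.2 gives $m-k\le2m\,\mathbb P(\gamma(\mathbf w_n)>\tau)$. Integrating over $\tau\ge0$, we get
$$\sum_{k=1}^m\gamma(a_k)\le2m\,\mathbb E\gamma(\mathbf w_n). \tag{4.3}$$
The same construction works for rows.

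2. Let $\gamma(b,a)$ be the number of nonzero values among $s(ba),s(b1a),\dots,s(bda)$. Conditioning on the middle symbol of $\mathbf w_{2n+1}$ shows that $\mathbb E\gamma(\mathbf w_n,\mathbf w_n')\le2d\,\delta(s)$ for independent copies $\mathbf w_n,\mathbf w_n'$.

Apply (4.3) to $a\mapsto\mathbb E\gamma(\mathbf w_n,a)$, and then its row version to $b\mapsto\sum_k\gamma(b,a_k)$. This gives
$$\sum_{\ell,k}\gamma(b_\ell,a_k)\le(2m)^2\cdot2d\,\delta(s).$$
The matrix $P_0$ is invertible because both $(\varphi B_{b_\ell})_\ell$ and $(B_{a_k}v)_k$ are bases. ∎

We also use a theorem of Rónyai, Babai and Ganapathy [17]. A list of $L$ polynomials of degree at most $\Delta$ in $p$ variables has at most $\binom{L\Delta+p}{p}\le(L\Delta+1)^p$ zero patterns. Here a zero pattern records which of the polynomials vanish at a given point.

**Proof of Theorem 4.1.** The element $f-g$ has order at most $K$. By (A1) and injectivity, the function $w\mapsto F(\mathcal A_w(f-g))$ belongs to $\mathcal S$. It suffices to show that, with the stated probability, every $s\in\mathcal S$ is nonzero at more than $N/(32K)$ of the samples.

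1. By (4.2), $\mathcal S$ is the union of the classes
$$\mathcal S_\eta:=\{s\in\mathcal S:\eta\le\delta(s)<2\eta\},$$
where $\eta$ runs over the powers of two with $1/(4K)<\eta\le1$. We first bound the number of zero patterns of $\mathcal S_\eta$ on a fixed list of $2N$ words of length at most $2n+1$.

With the words of Lemma 4.3, form the row $\alpha:=(s(a_k))_k$ and the column $\beta:=(s(b_\ell))_\ell$. In the basis $(B_{a_k}v)_k$, the triple of $s$ becomes $(\alpha,(P_0^{-1}P_i),P_0^{-1}\beta)$. Thus
$$s(i_1\cdots i_r)=\alpha\,P_0^{-1}P_{i_1}\cdots P_0^{-1}P_{i_r}\,P_0^{-1}\beta. \tag{4.4}$$
After multiplication by $(\det P_0)^{r+1}$, this is a polynomial of degree at most $\Delta:=(2n+2)K+1$ in the entries of $\alpha,\beta,P_0,\dots,P_d$.

Fix $m$ and the positions of the nonzero entries of the $P_i$. At most $16dK^2\eta+2K$ variables remain, hence at most $p:=\lfloor24dK^2\eta\rfloor$. There are at most $K((d+1)K^2+1)^p$ choices of $m$ and the positions. The number of zero patterns is therefore at most
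$$K\big((d+1)K^2+1\big)^p(2N\Delta+1)^p\le\exp\big(C_1\eta\,dK^2\log(dKN)\big), \tag{4.5}$$
with an absolute constant $C_1$.

2. We now use double sampling, as in [9]. Let $\pi_\eta$ be the probability that some $s\in\mathcal S_\eta$ is nonzero at no more than $\eta N/8$ samples. Draw $N$ further independent words $w_1',\dots,w_N'$. For a given $s$, let $N_1$ and $N_2$ count its nonzero values in the first and second sample.

For large $C$ we have $\eta N\ge8$. Chebyshev's inequality then gives $\mathbb P(N_2\ge\eta N/2)\ge1/2$ for each fixed $s\in\mathcal S_\eta$. So with probability at least $\pi_\eta/2$, some $s\in\mathcal S_\eta$ satisfies
$$N_1\le\eta N/8,\qquad N_2\ge\eta N/2. \tag{4.6}$$

Exchanging $w_k$ and $w_k'$ independently with probability $1/2$ preserves the joint distribution. Fix the $2N$ words and one zero pattern on them. The total $N_0:=N_1+N_2$ is unaffected by the exchanges, and $N_2-N_1$ is a sum of at most $N_0$ independent random signs. Condition (4.6) forces $N_0\ge\eta N/2$ and $N_2-N_1\ge3N_0/5$. By Hoeffding's inequality, its probability is at most $\exp(-9N_0/50)\le\exp(-\eta N/12)$.

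Combining this with (4.5), we find for large $C$ that
$$\pi_\eta\le2\exp\big(C_1\eta\,dK^2\log(dKN)-\eta N/12\big)\le2\mathrm e^{-\eta N/24}.$$

3. Summation over $\eta$ gives
$$\sum_\eta\pi_\eta\le2\sum_{j\ge0}\mathrm e^{-2^jN/(96K)}\le4\mathrm e^{-N/(96K)}.$$
Outside an event of this probability, each $s\in\mathcal S_\eta$ has more than $\eta N/8>N/(32K)$ nonzero samples. Since $K=2M$, the theorem follows. ∎

**Remarks 4.4**

1. For $d\ge2$, the number of samples is optimal up to the logarithmic factor. Indeed, the proof of Theorem 3.1(a) applies unchanged to the open set of triples with invertible matrices. The functions they define lie in the invariant space of all functions given by invertible triples, on which the operators (3.1) are injective.

2. The proportion $1/(64M)$ has the right order. Let every $\mathcal A_i$ be the cyclic shift on $\mathbb C^{2M}$, and let $F$ be a coordinate functional. Each unit vector is a difference of two sums of $M$ eigenvectors. It is detected only by words whose length lies in one residue class modulo $2M$, and some class contains at most $N/(2M)$ of the sample lengths.

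3. Theorem 4.1 asserts uniqueness only, and we do not give an efficient decoder for these $N$ values. With more exact samples, linear algebra suffices. On the event in the proof, no $s\in\mathcal S$ vanishes at all $w_k$. Hence the vectors $\mathcal A_{w_k}f$ span $U(f)$, and the functionals $F\mathcal A_{w_k}$ span its dual. Sample at the $(d+1)N^2+2N$ or fewer predetermined words $w_k$, $w_\ell w_k$ and $w_\ell\,i\,w_k$. A maximal invertible submatrix of $(F(\mathcal A_{w_\ell w_k}f))_{\ell,k}$ can then serve as $P_0$, and (4.4) yields a representation as in Theorem 2.1.

## References

[1] D. V. Anosov and A. A. Bolibruch, *The Riemann–Hilbert Problem*, Vieweg, Braunschweig, 1994.

[2] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, Learning functions represented as multiplicity automata, *J. ACM* **47** (2000), 506–530.

[3] S. Bhardwaj, F. Lakhani, P. Mukhopadhyay, R. Saptharishi, P. Shastri, and A. K. Sinhababu, Hitting sets from derivations: Waring rank and noncommutative ABPs, arXiv:2609.34436, 2026.

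[4] A. Cuyt and W.-s. Lee, Multivariate exponential analysis from the minimal number of samples, *Adv. Comput. Math.* **44** (2018), 987–1002.

[5] B. Diederichs, M. N. Kolountzakis, and E. Papageorgiou, How many Fourier coefficients are needed?, arXiv:2107.10348, 2021.

[6] M. Fliess, Matrices de Hankel, *J. Math. Pures Appl.* **53** (1974), 197–222.

[7] M. A. Forbes and A. Shpilka, Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs, Proc. 54th IEEE FOCS, 2013.

[8] A. Golovnev, O. Regev, and O. Weinstein, The minrank of random graphs, *IEEE Trans. Inform. Theory* **64** (2018), 6990–6995.

[9] D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.

[10] N. Kaplan, A. Shpilka, and Y. Tal, PIT and reconstruction for sums of powers, arXiv:2611.07106, 2026.

[11] I. A. Krishtal and G. E. Pfander, Prony's method in Banach modules, arXiv:2403.18966, 2024.

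[12] S. Kunis, T. Peter, T. Römer, and U. von der Ohe, A multivariate generalization of Prony's method, arXiv:1506.00450, 2015.

[13] L. Lovász and M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, Proc. 31st IEEE FOCS, 1990.

[14] Z. Lu, Explicit matrix hitting points for noncommutative algebraic branching programs, arXiv:2610.37677, 2026.

[15] OpenAI, One rational matrix hitting point for noncommutative formulas, preprint, github.com/openai/math, 2026.

[16] T. Peter and G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, *Inverse Problems* **29** (2013), 025001.

[17] L. Rónyai, L. Babai, and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, *J. Amer. Math. Soc.* **14** (2001), 717–735.

[18] T. Sauer, Prony's method in several variables: symbolic solutions by universal interpolation, arXiv:1603.03944, 2016.

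[19] L. M. Silverman, Realization of linear dynamical systems, *IEEE Trans. Automat. Control* **16** (1971), 554–567.

[20] E. D. Sontag, Y. Wang, and A. Megretski, Input classes for identification of bilinear systems, arXiv:math/0610633, 2006.

[21] K. Stampfer and G. Plonka, The generalized operator based Prony method, arXiv:1901.08778, 2019.
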